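# On the Undecidability of the Exact Capacity of Memoryless Multiple-Access Channels with Asymmetric State Information and Two Possible State Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Como and Yüksel showed that a finite-state multiple-access channel with i.i.d. state, asymmetric quantized causal state information at the encoders, and a fully informed receiver has a single-letter capacity region, attained by encoders that ignore their past observations. Both conclusions are shown to fail once the state distribution is only known to be one of two. For one fixed binary-output channel it is undecidable, given two rational state distributions, whether the sum capacity equals or exceeds the value 1/2 attained without memory. This concerns exact comparison, not approximation. For an eight-state channel and a parametric class of pairs of distributions, the sum capacity is found in closed form. It can require unbounded memory, and it has no finite-letter formula with bounded auxiliary alphabets. A single-letter region is proved for finite families of distributions satisfying a locality condition, which covers nested and independent state information. Finally, an infinite compact family with independent state information can have arbitrarily small sum capacity although each of its finite subfamilies has sum capacity one bit.

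## I. Introduction and Literature Review

Transmitters sharing a wireless medium usually see different parts of the channel state, and their code is often designed before the statistics of that state are known. Each transmitter can estimate the distribution of its own measurements. In general it cannot estimate how they are correlated with those of the other transmitter.

For known statistics, Como and Yüksel [1] determined the capacity region of a finite-state multiple-access channel (MAC) with independent and identically distributed (i.i.d.) states, causal quantized channel state information (CSI) at each encoder, and full CSI at the receiver. The region is single-letter, and past CSI is useless. The present paper keeps this model, including the i.i.d. assumption, and asks only that one code work for every state distribution in a given family.

The main contribution is to show that two distributions already make it undecidable whether past CSI increases the sum capacity. In the construction, each encoder observes $k$ adjacent entries of a row of fair bits. The two views are aligned under one distribution and offset by one position under the other. The distributions also differ in a state component that only the receiver sees.

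With one distribution, the past observations act as a time-sharing variable. With two, their joint law can depend on the distribution in force even when their marginal laws do not. The team can then respond to a parameter about which neither member learns anything, and its best response can encode a Diophantine equation. Three further results delimit this effect: an exactly solved small example, a single-letter region for finite families in which the effect is absent, and an obstruction for infinite families.

We now review the related work. MACs with partial CSI and known statistics are studied in [2] and [3], and the method of [1] is extended to noisy CSI in [4]. Past CSI is known to help when the receiver does not know the state [5]. Uncomputability or undecidability has been established for channels with memory [6], for network coding [7], and recently for Gaussian relay and interference networks [8]. In contrast, the channels considered here are memoryless, have one receiver and no relays, and have a single-letter capacity region under each candidate distribution.

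The closest works are [1] and [9]. Reference [9] gives single-letter regions for compound MACs in which each encoder is told which cell of a finite partition contains the true channel. Our positive result has that form, with the partitions induced by the CSI marginals. Our negative results show that this form cannot persist for general correlated CSI. To our knowledge, neither undecidability nor the absence of a finite-letter formula was previously known for this model.

Several tools are borrowed. Channels that reward winning a nonlocal game appear in [10]. The passage from Hilbert's tenth problem to density inequalities follows Hatami and Norine [11]. The extremal problem behind Lemma 11 was solved by de Valk [12]; we give a short proof of the weaker bound needed here, ending with an argument of Bollobás [13]. The Fourier argument in Section V is that of Høyer and Rashid [14]. Paradoxical actions, used in Section VI, have been applied to Bayesian games in [15].

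Section II states the problem and the results. Section III computes the sum capacity of a class of channels used in all the constructions. Section IV proves undecidability, Section V solves the small example, and Section VI treats local and infinite families. Section VII contains concluding remarks.

## II. Capacity of i.i.d. Finite-State MACs with Unknown State Distribution

We write $v_{[t]}=(v_1,\dots,v_t)$, and take logarithms in base 2. All channel alphabets are finite.

A channel consists of transition probabilities $P(y|s,x_a,x_b)$ and quantizers $q_i:\mathcal S\to\mathcal V_i$, for $i\in\{a,b\}$. Let $\mathscr P=\{P_\theta:\theta\in\Theta\}$ be a family of distinct distributions on $\mathcal S$. Under $\mathbb P_\theta$, the states $S_t$ are i.i.d. with distribution $P_\theta$. The messages $W_a,W_b$ are uniform, and independent of each other and of the states. Encoder $i$ observes $V^{(i)}_t=q_i(S_t)$. Given the messages and all the states and inputs, the outputs are independent, with $Y_t\sim P(\cdot|S_t,X^{(a)}_t,X^{(b)}_t)$.

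**Definition 1.** An $(R,n,\varepsilon)$-coding scheme consists of message sets with $|\mathcal W_i|\ge2^{nR_i}$, encoders $X^{(i)}_t=\phi^{(i)}_t(W_i,V^{(i)}_{[t]})$, and a decoder $\hat W=\psi(S_{[n]},Y_{[n]})$, such that
$$\mathbb P_\theta\big(\hat W\ne(W_a,W_b)\big)\le\varepsilon\qquad\text{for all }\theta\in\Theta .$$
It has *window* $m$ if every $\phi_t^{(i)}$ depends only on the message and on the $m$ latest observations, the current one included.

**Definition 2.** A pair $R=(R_a,R_b)$ is achievable if for every $\varepsilon>0$ there is an $(R,n,\varepsilon)$-coding scheme for some $n$. The capacity region is the closure of the set of achievable pairs. The *sum capacity* $C$ is the supremum of $R_a+R_b$ over this region, and $C_m$ is the same quantity for schemes with window $m$.

By [1], $C=C_1$ whenever $|\Theta|=1$. The main result is the following.

**Theorem 3.** *There is a fixed binary-output channel, with rational transition probabilities and fixed quantizers, for which no algorithm solves the following problem. The input is a pair of rational state distributions $P_0,P_1$ such that each encoder's observation is uniform under both, and $C_1=1/2$. The question is whether $C=1/2$ or $C>1/2$.*

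*Moreover, no computable function of $(P_0,P_1)$ bounds the least $m$ with $C_m>1/2$ on all inputs for which such an $m$ exists.*

We turn to formulas.

**Definition 4.** For a fixed channel, a *finite-letter formula* for $C$ is a first-order definition of $C$ as a function of $(P_0,P_1)$ in the structure $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed.

This includes every expression built from finitely many entropies of variables on bounded alphabets by means of Markov constraints, maxima, minima, unions, intersections, closures, and convex hulls. It does not include auxiliary variables of unbounded cardinality.

Consider the channel with states $(v_a,v_b,z)\in\{\pm1\}^3$, where encoder $i$ observes $v_i$. Encoder $i$ sends a sign $c_i$ and a bit. The output is the modulo-2 sum of the two bits if $c_ac_b=z$, and a fair coin otherwise. For $0\le\rho_1<\rho_0\le1$ and $0<\kappa\le1$, let
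$$P_\theta(v_a,v_b,z)=\tfrac18(1+\rho_\theta v_av_b)\big(1+(-1)^\theta\kappa z\big),\qquad\theta\in\{0,1\}.\tag{1}$$

**Theorem 5.** *For this channel and the distributions (1),*
$$C_m=\frac12+\frac\kappa2\max_{1\le j\le m}\frac{\rho_0^j-\rho_1^j}{2+\rho_0^j+\rho_1^j},\qquad C=\sup_mC_m .\tag{2}$$
*If $0<\rho_1<\rho_0=1$, then $C_1<C_2<\dots<C=\frac12+\frac\kappa6$. The sum capacity of this channel has no finite-letter formula, even on pairs of strictly positive state distributions.*

Next we identify families to which [1] does extend. Let $\mu_\theta$ be the joint distribution of $(V^{(a)}_t,V^{(b)}_t)$ under $\mathbb P_\theta$. Let $\mu^{(a)}_\theta,\mu_\theta^{(b)}$ be its marginals, and put $\mathcal M_i=\{\mu_\theta^{(i)}:\theta\in\Theta\}$.

**Definition 6.** A finite family is *local* if there is a random vector $\Lambda=(\Lambda_i(\mu):i\in\{a,b\},\ \mu\in\mathcal M_i)$ such that $(\Lambda_a(\mu_\theta^{(a)}),\Lambda_b(\mu_\theta^{(b)}))$ has distribution $\mu_\theta$ for every $\theta$.

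This is locality in the sense of Bell, with the marginals as measurement settings. For kernels $\pi_i(x_i|v_i)$, put
$$J_\theta(\pi_a,\pi_b)=\big(I(X_a;Y|X_b,S),\ I(X_b;Y|X_a,S),\ I(X_a,X_b;Y|S)\big),$$
computed under $P_\theta(s)\pi_a(x_a|q_a(s))\pi_b(x_b|q_b(s))P(y|s,x_a,x_b)$.

**Theorem 7.** *Let $\mathscr P$ be finite and local. A pair $R\in\mathbb R_+^2$ lies in the capacity region if and only if there are a random variable $T$ with at most $3|\Theta|+1$ values, and kernels $\pi_i[\mu,\tau]$ indexed by $\mu\in\mathcal M_i$ and by the values $\tau$ of $T$, such that, componentwise and for every $\theta$,*
$$(R_a,R_b,R_a+R_b)\le\mathbb E\,J_\theta\big(\pi_a[\mu^{(a)}_\theta,T],\ \pi_b[\mu^{(b)}_\theta,T]\big).\tag{3}$$
*A finite family is local in each of the following cases:*

1. *one quantizer is a function of the other;*
2. *the two observations are independent under every $P_\theta$;*
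3. *$\Theta=\{0,1\}$, unless $\mu_0$ and $\mu_1$ are different and have the same two marginals.*

Thus Theorems 3 and 5 need CSI that is asymmetric and dependent, and they use the only two-element configuration that Theorem 7 leaves out. The last result shows that infinite families cannot be reduced to finite ones, even in case 2.

**Theorem 8.** *For every $d\ge3$ there are a binary-output channel and a compact family $\mathscr P$, with the two observations independent under each member, such that every nonempty finite subfamily has sum capacity $1$, while $\mathscr P$ has sum capacity at most $2/d$.*

## III. Gate Channels

A *gate channel* with control alphabet $\mathcal A$ has state $(V^{(a)},V^{(b)},G)$, where $G$ is a table $\mathcal A\times\mathcal A\to\{0,1\}$. Encoder $i$ observes $V^{(i)}$, and sends a control in $\mathcal A$ and a data bit. A slot with controls $(c,c')$ is *open* if $G(c,c')=1$. The output is the modulo-2 sum of the data bits in an open slot, and a fair coin otherwise.

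We only use distributions under which $G$ is independent of $(V^{(a)},V^{(b)})$. Put $u_\theta(c,c')=\mathbb P_\theta(G(c,c')=1)$. For $f:\mathcal V_a^m\to\mathcal A$ and $g:\mathcal V_b^m\to\mathcal A$, put
$$U_\theta(f,g)=\mathbb E_\theta\,u_\theta\big(f(V^{(a)}_{[m]}),g(V^{(b)}_{[m]})\big),\qquad
\gamma_m=\max_\lambda\inf_\theta\sum_{f,g}\lambda(f,g)U_\theta(f,g),$$
where $\lambda$ ranges over the probability distributions on such pairs.

**Lemma 9.** *For a gate channel with such distributions, $C_m\le\gamma_m$ and $C\le\sup_m\gamma_m$. Both are equalities if $\Theta$ is finite.*

**Proof.** Take an $(R,n,\varepsilon)$-coding scheme with window $m$ and $\varepsilon<1/2$, and write $W=(W_a,W_b)$. Given $W$ and $S_{[n]}$, the outputs in open slots are determined and the others are independent fair bits. By Fano's inequality, for every $\theta$,
$$(1-\varepsilon)n(R_a+R_b)-H(\varepsilon)\le I_\theta(W;Y_{[n]}|S_{[n]})\le n-H_\theta(Y_{[n]}|W,S_{[n]})=\sum_{t=1}^n\mathbb P_\theta(\text{slot }t\text{ is open}).$$
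For fixed $t$ and $W$, the controls are given by a pair $(f,g)$ applied to the latest observations, which are independent of $G_t$. Let $\lambda$ be the distribution of this pair for uniform $t$ and $W$. It does not depend on $\theta$, and the right side equals $n\sum\lambda(f,g)U_\theta(f,g)$. Hence $(1-\varepsilon)(R_a+R_b)\le\gamma_m+H(\varepsilon)$. Since every scheme of length $n$ has window $n$, both upper bounds follow.

Now let $\Theta$ be finite, let $\lambda$ attain $\gamma_m$, and fix $\delta>0$. Divide the block into segments of lengths $n\lambda(f,g)+O(1)$. In the segment of $(f,g)$, the encoders obtain their controls by applying $f$ and $g$ to their latest $m$ observations. The first $m-1$ slots are ignored. The events that two slots are open are independent when the slots are at least $m$ apart. By Chebyshev's inequality, at least $n(\gamma_m-\delta)$ slots are open with probability tending to one under every $\theta$.

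For the data bits, draw independent uniform binary codewords. The decoder knows the states, hence the open slots, and looks for the message pair matching the output there. A wrong pair matches on $N$ open slots with probability $2^{-N}$. If $R_a+R_b<\gamma_m-\delta$, the expected sum over $\theta$ of the error probabilities therefore tends to zero. Some choice of codebooks is then good for all $\theta$. ∎

## IV. Undecidability of the Sum Capacity

Lemma 10 shows that two state distributions can force the encoders to apply one function to all adjacent pairs of an i.i.d. sequence. Lemma 11 shows that the statistics of such a function can single out the integers. Theorem 3 follows by combining them.

Fix a finite set $\Gamma$ and $k\ge3$. Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $\Omega_m=\{0,1\}^m$. For $\Phi:\Gamma^{k-1}\to\mathbb Z$, define
$$\operatorname{val}_m(\Phi)=\max_{h:\Omega_m^2\to\Gamma}\mathbb E\,\Phi\big(h(\xi_1,\xi_2),\dots,h(\xi_{k-1},\xi_k)\big).$$

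Consider the gate channel with $\mathcal V_a=\mathcal V_b=\{0,1\}^k$ and $\mathcal A=\Gamma^{k-1}$, with all tables $G$ allowed as states. It does not depend on $\Phi$. For $\theta\in\{0,1\}$ and independent fair bits $Z_1,\dots,Z_{k+1}$, let
$$V^{(a)}=(Z_1,\dots,Z_k),\qquad V^{(b)}=(Z_{1+\theta},\dots,Z_{k+\theta}).$$
Call controls $(c,c')$ *$\theta$-consistent* if $c_{j+\theta}=c'_j$ for $1\le j\le k-1-\theta$. With $B=\max(1,\max|\Phi|)$, let the entries of $G$ be independent, with means
$$u_\theta(c,c')=\frac12+\frac{\Phi(c)}{16k^2B}-\frac14\,\mathbf 1\{(c,c')\text{ is not }\theta\text{-consistent}\}.\tag{4}$$
These numbers lie in $(0,1)$. This defines rational distributions $P_0,P_1$, computable from $\Phi$, under which each encoder's observation is uniform.

**Lemma 10.** *For these two distributions and every $m\ge1$,*
$$C_m=\frac12+\frac{\operatorname{val}_m(\Phi)}{16k^2B}.$$

**Proof.** Let $\xi_j$ collect the values of $Z_j$ over $m$ slots. Encoder $a$ then sees $(\xi_1,\dots,\xi_k)$, and encoder $b$ sees $(\xi_{1+\theta},\dots,\xi_{k+\theta})$. If both apply an optimal $h$ to all their adjacent pairs, their controls are $\theta$-consistent under $\mathbb P_\theta$. Lemma 9 gives the lower bound.

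Conversely, fix any $(f,g)$. Let $e_\theta$ be the probability under $\mathbb P_\theta$ that the controls are not $\theta$-consistent, and let $e=e_0+e_1$. For $l\ge0$, put $F^l=f(\xi_{l+1},\dots,\xi_{l+k})$, and consider the event
$$E_l=\{F^l_{j+1}=F^{l+1}_j\text{ for }1\le j\le k-2\}.$$
Let $c'=g(\xi_{l+2},\dots,\xi_{l+k+1})$. The event $E_l$ holds if $(F^l,c')$ is 1-consistent and $(F^{l+1},c')$ is 0-consistent. These two pairs are distributed as the controls under $\mathbb P_1$ and $\mathbb P_0$, respectively. So $E_l$ fails with probability at most $e$. Intersecting $E_0,\dots,E_{k-3}$ gives
$$\mathbb P\big(F^0_j\ne F^{j-1}_1\text{ for some }1\le j\le k-1\big)\le(k-2)e.\tag{5}$$

In particular, $\mathbb P(F^0_{k-1}\ne F_1^{k-2})\le(k-2)e$. Choose a value $\zeta$ of $(\xi_1,\dots,\xi_{k-2})$ for which the conditional probability is at most this bound. Define $h(\xi,\xi')$ as the last letter of $f(\zeta,\xi,\xi')$. Since $F_1^{k-2}$ does not involve $\xi_1,\dots,\xi_{k-2}$, we obtain
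$$\mathbb P\big(F_1^{j-1}\ne h(\xi_j,\xi_{j+1})\big)\le(k-2)e\tag{6}$$
for $j=k-1$, and then for every $j\ge1$ by stationarity.

By (5) and (6), $F^0$ differs from $(h(\xi_j,\xi_{j+1}))_{j<k}$ with probability at most $k^2e$. Hence $\mathbb E\Phi(F^0)\le\operatorname{val}_m(\Phi)+2Bk^2e$. By (4),
$$\frac{U_0(f,g)+U_1(f,g)}2=\frac12+\frac{\mathbb E\Phi(F^0)}{16k^2B}-\frac e8\le\frac12+\frac{\operatorname{val}_m(\Phi)}{16k^2B}.$$
This bound is preserved by mixtures of pairs, so it bounds $\gamma_m$. ∎

Now let $D\subseteq\Omega^2$ be a relation on a finite set, and let $\xi_1,\xi_2,\xi_3$ be i.i.d. uniform on $\Omega$. Define
$$\alpha=\mathbb P\big((\xi_1,\xi_2)\in D\big),\qquad\beta=\mathbb P\big((\xi_1,\xi_2)\in D,\ (\xi_2,\xi_3)\in D\big),$$
$$\omega=1-2\alpha,\qquad\Delta=1-3\alpha+3\beta-\omega^2 .$$

**Lemma 11.** *Every relation has $\Delta\ge0$, and if $\omega\ne0$ then*
$$\Delta\ge\tfrac14\,\omega^4\operatorname{dist}(1/\omega,\mathbb Z).\tag{7}$$
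*For every integer $z\ge1$, there are relations on $\Omega_m$ with $(\omega,\Delta)\to(1/z,0)$ as $m\to\infty$.*

**Proof.** Split $\Omega_m$ into $z$ ordered classes of nearly equal size, and relate $u$ to $v$ when the class of $u$ strictly precedes that of $v$. Then $(\alpha,\beta)$ tends to $(\alpha_z,\beta_z)=\big(\binom z2z^{-2},\binom z3z^{-3}\big)$, where $\omega=1/z$ and $\Delta=0$. This proves the last claim.

We next show that every relation satisfies
$$\beta-\nu\alpha\ge\inf_{z\ge1}(\beta_z-\nu\alpha_z),\qquad0\le\nu<1.\tag{8}$$
Both sides are continuous in $\nu$, so take $\nu$ irrational. Replacing every point by the same number of copies preserves $\alpha$ and $\beta$, and makes $N=|\Omega|$ as large as desired. Deleting the loops then changes $\alpha$ and $\beta$ by $O(1/N)$. It thus suffices to treat loopless relations with $\sigma:=\nu N<N-1$.

Let $I_v,O_v$ be the in-degree and out-degree of $v$. Choose a loopless $D$ minimizing
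$$N^3(\beta-\nu\alpha)=\sum_vI_vO_v-\sigma|D| .$$
Adding an arc $(u,v)$ changes this quantity by $I_u+O_v-\sigma$, and deleting it has the opposite effect. Since $\sigma$ is irrational, minimality gives, for $u\ne v$,
$$(u,v)\in D\iff I_u+O_v<\sigma.\tag{9}$$

We claim that $I_v+O_v>\sigma$ for all $v$. Otherwise $I_v+O_v<\sigma<N-1$, so some $w\ne v$ has no arc to or from $v$. By (9), $I_w>I_v$ and $O_w>O_v$. If $(w,u)\in D$, then $u\ne v$ and $I_v+O_u<I_w+O_u<\sigma$, so $(v,u)\in D$. Hence $O_w\le O_v$, a contradiction.

By the claim and (9), every arc $(u,v)$ has $I_u<I_v$. If $(v,w)$ is also an arc, then $u\ne w$ and $I_u+O_w<I_v+O_w<\sigma$, so $(u,w)$ is an arc. Thus $D$ is a strict partial order, and its two-step paths correspond bijectively to the triangles of its underlying graph. Consequently $\beta-\nu\alpha$ is the value, at the uniform distribution $p$ on $\Omega$, of
$$\Psi(p)=\sum_{\text{triangles }\{u,v,w\}}p_up_vp_w-\nu\sum_{\text{edges }\{u,v\}}p_up_v .$$

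Take a probability vector minimizing $\Psi$ with smallest support, and distinct $u,v$ in that support. As $p_u,p_v$ vary with fixed sum, $\Psi$ is an affine function plus $\eta\,p_up_v$ for some constant $\eta$. If $\eta\ge0$, this function is concave, and an endpoint gives a minimizer with smaller support. So $\eta<0$, which requires $u$ and $v$ to be adjacent. The support is therefore a clique, on which $\Psi$ is symmetric. The affine part is then constant, and $\eta<0$ forces $p_u=p_v$. The minimum of $\Psi$ is thus $\beta_z-\nu\alpha_z$, with $z$ the size of the support. This proves (8).

For an integer $\ell\ge1$, put $\chi=\frac1\ell+\frac1{\ell+1}$ and $\nu=1-\frac23\chi\in[0,1)$. By (8),
$$\Delta+\omega^2-\chi\omega=3(\beta-\nu\alpha)+1-\chi\ge\inf_{z\ge1}\Big(\frac1{z^2}-\frac\chi z\Big)=-\frac1{\ell(\ell+1)},$$
the infimum being over integers. Equivalently,
$$\Delta\ge\Big(\frac1\ell-\omega\Big)\Big(\omega-\frac1{\ell+1}\Big).\tag{10}$$
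Complementing $D$ changes $(\alpha,\beta)$ into $(1-\alpha,1-2\alpha+\beta)$, hence $(\omega,\Delta)$ into $(-\omega,\Delta)$. So assume $\omega\ge0$. If $\omega=0$, let $\ell\to\infty$ in (10). Otherwise take $\ell=\lfloor1/\omega\rfloor$. The right side of (10) equals
$$\frac{\omega^2}{\ell(\ell+1)}\Big(\frac1\omega-\ell\Big)\Big(\ell+1-\frac1\omega\Big).$$
The fraction is at least $\omega^4/2$, and the remaining product is at least $\frac12\operatorname{dist}(1/\omega,\mathbb Z)$. This gives (7). ∎

**Proof of Theorem 3.** By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there are fixed $r,d\ge1$ such that no algorithm decides whether a polynomial $p\in\mathbb Z[z_1,\dots,z_r]$ of degree at most $d$ has an integer zero. Replace each variable by a difference of two variables, doubling $r$. We may then assume that, if $p$ has an integer zero, it has one with all coordinates at least 2. We may also assume that $p$ has no zero in $\{\pm1,\pm2\}^r$, since this can be checked directly.

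Let $\Gamma=\{0,1\}^r$. A map $h:\Omega_m^2\to\Gamma$ is an arbitrary $r$-tuple of relations, with parameters $\alpha_i,\beta_i,\omega_i,\Delta_i$ for $1\le i\le r$. Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. Put $M=2^{d+2}d\|p\|$, $\Pi=\omega_1\cdots\omega_r$, and
$$K=\Pi^{2d+4}-4\Pi^4\big(\Pi^d\,p(1/\omega_1,\dots,1/\omega_r)\big)^2-M\sum_{i=1}^r\Delta_i .\tag{11}$$
The expression being squared is a polynomial in the $\omega_i$. Hence $\alpha_1K$ is a polynomial in the $\alpha_i,\beta_i$ with integer coefficients and degree at most $L=r(2d+4)+1$.

Take $k=3L$. Write $c_j(i)$ for the $i$-th bit of the $j$-th letter of $c\in\Gamma^{k-1}$. In each monomial of $\alpha_1K$, replace the $j$-th factor by $c_{3j-2}(i)$ if it is $\alpha_i$, and by $c_{3j-2}(i)c_{3j-1}(i)$ if it is $\beta_i$. This defines $\Phi(c)$. When $c_j=h(\xi_j,\xi_{j+1})$, different factors involve disjoint triples of the $\xi$'s. Therefore
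$$\operatorname{val}_m(\Phi)=\max_h\ \alpha_1K .$$
Since $\Gamma$ and $k$ do not depend on $p$, neither does the channel of Lemma 10.

We claim that *if $K>0$, then $\Pi\ne0$, and rounding $w=(1/\omega_1,\dots,1/\omega_r)$ coordinatewise to nearest integers gives a zero $z$ of $p$.* Since every $\Delta_i\ge0$, the inequality $K>0$ forces $\Pi\ne0$ and $|p(w)|<1/2$. Suppose that $p(z)\ne0$, and let $\delta=\|w-z\|_\infty\le1/2$. As $1\le|w_i|\le1/|\Pi|$, all coordinates on the segment from $w$ to $z$ have absolute value at most $2/|\Pi|$. The mean value theorem gives
$$\tfrac12<|p(z)-p(w)|\le\delta\,d\,\|p\|\,(2/|\Pi|)^{d-1},$$
so $M\delta>4|\Pi|^{d-1}$. By (7),
$$M\sum_i\Delta_i\ge\tfrac14M\Pi^4\delta>|\Pi|^{d+3}\ge\Pi^{2d+4}.$$
This contradicts $K>0$ and proves the claim.

Empty relations give $\alpha_1K=0$, so $\operatorname{val}_m(\Phi)\ge0$. For $m=1$, every $\omega_i$ lies in $\{0,\pm\frac12,\pm1\}$. As $p$ has no zero in $\{\pm1,\pm2\}^r$, the claim gives $\operatorname{val}_1(\Phi)=0$. Thus $C_1=1/2$ for every instance.

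If $p$ has no integer zero, the claim gives $\operatorname{val}_m(\Phi)=0$ for all $m$, and $C=1/2$ by Lemmas 9 and 10. Otherwise take a zero with all $z_i\ge2$. Along the relations supplied by Lemma 11,
$$\alpha_1K\to\tfrac12(1-1/z_1)(z_1\cdots z_r)^{-(2d+4)}>0,$$
so $C>1/2$. This proves undecidability.

Finally, on these instances each $C_m$ is a rational number computable by Lemma 10. A computable bound on the least $m$ with $C_m>1/2$ would therefore decide whether $C>1/2$. ∎

**Remark 1:** The two distributions can be made arbitrarily close. For a small rational $\delta>0$, replace both observations by a common blank symbol with probability $1-\delta$, and replace $u_\theta$ by $\frac12+\delta(u_\theta-\frac12)$. The total variation distance becomes $O(\delta)$, while the CSI marginals still do not depend on $\theta$. The quantity $C-\frac12$ is multiplied by $\delta$: conditioning on the positions of the blanks gives the upper bound, and using the latest nonblank observations in a long window gives the lower bound. ⋄

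## V. An Explicit Capacity with No Finite-Letter Formula

**Proof of Theorem 5.** The channel is a gate channel with $\mathcal A=\{\pm1\}$ and $G(c,c')=\mathbf 1\{cc'=z\}$. Writing $\hat f,\hat g$ for the Fourier–Walsh coefficients,
$$U_\theta(f,g)=\tfrac12+\tfrac\kappa2(-1)^\theta\,\mathbb E_\theta[fg],\qquad\mathbb E_\theta[fg]=\sum_{A\subseteq\{1,\dots,m\}}\hat f(A)\hat g(A)\rho_\theta^{|A|}.$$

Let $r\in(0,1)$ be the maximum in (2). For $0\le j\le m$, the number
$$\tfrac{1-r}2\rho_0^j-\tfrac{1+r}2\rho_1^j=\tfrac12\big[(\rho_0^j-\rho_1^j)-r(\rho_0^j+\rho_1^j)\big]$$
lies in $[-r,r]$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_A|\hat f(A)\hat g(A)|\le1$. Hence every pair $(f,g)$ satisfies
$$\tfrac{1-r}2U_0(f,g)+\tfrac{1+r}2U_1(f,g)\le\tfrac12+\tfrac\kappa2r,$$
and so $\gamma_m\le\frac12+\frac\kappa2r$.

For equality, let $j$ attain the maximum. With weight $2/(2+\rho_0^j+\rho_1^j)$, let each encoder use the product of its latest $j$ observations. With the remaining weight, let $f\equiv1$ and $g\equiv-1$. The average of $\mathbb E_\theta[fg]$ is then $(-1)^\theta r$. Lemma 9 now gives (2). For $0<\rho_1<\rho_0=1$, the ratio $(1-\rho_1^j)/(3+\rho_1^j)$ increases strictly to $1/3$.

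For the last claim, take $\kappa=1/2$, $\rho_0=\rho$, and $\rho_1=\rho^2$, with $0<\rho<1$. Both state distributions are strictly positive, and
$$C=\frac12+\frac14\max_{j\ge1}\varphi(\rho^j),\qquad\varphi(t)=\frac{t-t^2}{2+t+t^2}.$$
The maximum exists because the terms are positive and tend to zero. The derivative $\varphi'(t)$ has the sign of $1-2t-t^2$, so $t^*=\sqrt2-1$ is the unique maximizer of $\varphi$ on $[0,1]$. Therefore
$$\Big\{\rho\in(0,1):C=\tfrac12+\tfrac14\varphi(t^*)\Big\}=\big\{(t^*)^{1/j}:j\ge1\big\}.\tag{12}$$
By Wilkie's theorem [17], every subset of $\mathbb R$ definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. A finite-letter formula would make the countably infinite set (12) definable, which is impossible. ∎

## VI. Local Families and Infinite Families

**Proof of Theorem 7.** For achievability, suppose that (3) holds. From the first $\lceil\sqrt n\rceil$ slots, encoder $i$ identifies $\mu_\theta^{(i)}$ and the decoder identifies $\theta$, with error probability tending to zero. For the remaining slots, draw an i.i.d. time-sharing sequence $T_t$. For each $i$ and each $\mu\in\mathcal M_i$, draw an independent codebook whose letters are maps $\mathcal V_i\to\mathcal X_i$. The value at $v$ of a letter in slot $t$ is drawn from $\pi_i[\mu,T_t](\cdot|v)$, all draws being independent given the time-sharing sequence. Each encoder uses the codebook of the marginal it has identified.

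Under $\mathbb P_\theta$, after correct identification, this is the random code of [1, Section III] with coded time-sharing. Its expected error probability tends to zero at the rates $\max(R_i-\delta,0)$, for any $\delta>0$. Summing over the finitely many $\theta$ yields one code for the whole family.

For the converse, take an $(R,n,\varepsilon)$-coding scheme with $\varepsilon<1/2$. For $\mathbf v\in\mathcal V_i^{t-1}$, let $\pi_{i,t}^{\mathbf v}(\cdot|v)$ be the distribution of $\phi^{(i)}_t(W_i,(\mathbf v,v))$. These kernels do not depend on $\theta$. Applied to $P_\theta$, Lemmas 5 and 6 of [1] state that
$$(R_a,R_b,R_a+R_b)\le\frac1n\sum_{t=1}^n\mathbb E_\theta\,J_\theta\Big(\pi_{a,t}^{V^{(a)}_{[t-1]}},\pi_{b,t}^{V^{(b)}_{[t-1]}}\Big)+\frac{\varepsilon\log|\mathcal Y|+H(\varepsilon)}{1-\varepsilon}(1,1,1).$$
Let $T$ consist of a uniform time $t$ and $n$ independent copies $\Lambda^1,\dots,\Lambda^n$ of the vector in Definition 6. Define $\pi_i[\mu,T]=\pi_{i,t}^{\mathbf v}$, with $\mathbf v=(\Lambda_i^1(\mu),\dots,\Lambda_i^{t-1}(\mu))$. By locality, the average above equals the right side of (3), for all $\theta$ simultaneously.

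Carathéodory's theorem in $\mathbb R^{3|\Theta|}$ reduces $T$ to $3|\Theta|+1$ values. The set of right sides of (3) obtainable with this many values is compact. Letting $\varepsilon\to0$ proves the converse.

It remains to check the three cases. In case 2, take the entries of $\Lambda$ independent. For the others, form a bipartite multigraph on $\mathcal M_a$ and $\mathcal M_b$, with one edge for each distinct $\mu_\theta$, joining its two marginals. If this is a forest, construct $\Lambda$ by sampling at a root of each tree and then conditionally along the edges. In case 1, the marginal of the finer observation determines $\mu_\theta$, so all vertices on that side have degree one and there is no cycle. In case 3, the only possible cycle is a double edge, which is excluded. ∎

**Proof of Theorem 8.** Let $\mathbb S\subset\mathbb R^4$ be the group of unit quaternions. The rotation group $SO(3)$ contains a free group of rank two [18], hence one of rank $d$. Lifting its generators gives $\sigma_1,\dots,\sigma_d\in\mathbb S$ satisfying no nontrivial relation. Fix an affine injection $x\mapsto\nu_x$ of $\mathbb S$ into the probability distributions on five symbols.

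Use a gate channel with $\mathcal A=\{1,\dots,d\}$ and $\Theta=\{1,\dots,d\}\times\mathbb S$. Under $\theta=(j,x)$, the observations are independent with distributions $\nu_x$ and $\nu_{\sigma_jx}$, and
$$G(c,c')=\mathbf 1\{c=j\text{ or }c'=j\}.$$
This family is compact.

Given a finite subfamily, regard $(j,x)$ as an edge labelled $j$ between the left vertex $x$ and the right vertex $\sigma_jx$. Distinct edges at a vertex have distinct labels. A cycle would therefore give a nonempty reduced word
$$w=\sigma_{j_{2l}}^{-1}\sigma_{j_{2l-1}}\cdots\sigma_{j_2}^{-1}\sigma_{j_1}$$
with $wx=x$, that is, $w=1$. So the graph is a forest. Root each tree, and assign to every other vertex the label of the edge to its parent. Then every edge has an endpoint to which its label is assigned.

From $m$ observations, each encoder identifies its vertex among finitely many candidates, with error probability tending to zero. It uses the assigned label as its control, and an arbitrary control at a root. Hence $\gamma_m\to1$, and the subfamily has sum capacity $1$ by Lemma 9.

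For the whole family, draw $j$ uniformly and $x$ independently from the Haar measure on $\mathbb S$. Each of $x$ and $\sigma_jx$ is independent of $j$. For every $m$ and every $(f,g)$, each control thus equals $j$ with probability $1/d$. The average of $U_\theta(f,g)$ over $\theta$ is at most $2/d$, and Lemma 9 gives $C\le2/d$. ∎

## VII. Limitations and Concluding Remarks

The characterization of [1] extends to finite local families of state distributions. It fails for general families of two, where past CSI can increase the sum capacity and no algorithm decides whether it does. In the constructions of Theorems 3 and 5, each encoder's observations have the same law under both hypotheses, and under each hypothesis they are independent over time. The past is useful only for coordination between the encoders.

Theorem 3 does not rule out numerical approximation. In fact its instances satisfy $C-C_m\le2^{-m}$. To see this, compose an optimal $h$ on a larger set with a uniformly random map from $\Omega_m$ to that set. The images of $\xi_1,\dots,\xi_k$ are i.i.d. uniform whenever these points are distinct, so the value drops by at most $2B\binom k22^{-m}$, and Lemma 10 gives the bound. The approximability of the capacity region for arbitrary finite families is not addressed here.

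The channel in Theorem 3 has large alphabets, and its state distributions have zero entries. Theorem 5 shows that neither feature is needed to rule out a finite-letter formula. Whether undecidability also holds for strictly positive state distributions is left open.

## References

[1] G. Como and S. Yüksel, "On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1012.1912.

[2] A. Das and P. Narayan, "Capacities of time-varying multiple-access channels with side information," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] N. Şen, F. Alajaji, S. Yüksel, and G. Como, "Memoryless multiple access channel with asymmetric noisy state information at the encoders," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

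[5] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[7] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[9] M. Wiese, H. Boche, I. Bjelaković, and V. Jungnickel, "The compound multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1005.0291.

[10] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

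[11] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, vol. 24, 2011.

[12] V. de Valk, "The maximal and minimal 2-correlation of a class of 1-dependent 0–1 valued processes," *Israel J. Math.*, vol. 62, 1988.

[13] B. Bollobás, "On complete subgraphs of different orders," *Math. Proc. Cambridge Philos. Soc.*, vol. 79, 1976.

[14] P. Høyer and J. Rashid, "Optimal protocols for nonlocality distillation," *Phys. Rev. A*, vol. 82, 2010. arXiv:1009.1668.

[15] R. S. Simon and G. Tomkowicz, "A Bayesian game without ε-equilibria," *Israel J. Math.*, vol. 227, 2018.

[16] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

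[18] S. Wagon, *The Banach–Tarski Paradox*. Cambridge Univ. Press, 1985.
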